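\documentclass{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ws}{w_\star}
\newcommand{\gs}{g_\star}
\newcommand{\ve}{\bm{e}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vxi}{\bm{\xi}}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\snr}{snr}
\DeclareMathOperator{\fail}{fail}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

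\begin{document}
\title{Learning Single Index Models with Any Linear Regression Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Single Index Model (SIM) passes a linear function of the features through an unknown link. In high dimensions, guarantees for SIMs have been derived one family of estimators at a time. We give a reduction that turns any linear regression algorithm, used as a black box, into a SIM learner. The features are Gaussian, but their covariance, their dimension and the structure of the weights are arbitrary. For example, an algorithm with excess risk $\sigma^2e_n\to0$ at noise variance $\sigma^2$ yields, from $(1+\epsilon)n$ samples, a learner for monotone SIMs with excess risk $(1+\epsilon)\sigma^2e_n+O_P(n^{-2/3})$. When the weights cannot be estimated consistently, our learner reaches the smallest fixed point of an explicit scalar map. We prove a converse for every prior on the weights: no estimator, even one that knows the link, passes the largest fixed point of the corresponding map for optimal linear regression.
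\end{abstract}

\section{Introduction}

A standard way to model a nonlinear response $y\in\R$ to a feature vector $x\in\R^d$ is
\begin{equation}\label{eq:sim}
\E[y\mid x]=\gs(\ws^\top x).
\end{equation}
When the link $\gs$ and the weights $\ws$ are both unknown, \eqref{eq:sim} is a \emph{Single Index Model (SIM)}. Ganti, Rao, Willett and Nowak \cite{ganti} gave efficient algorithms for SIMs with $d\gg n$, for sparse $\ws$ and standard Gaussian features. They proposed low rank, group sparse and general constraints as the next step. They also found in experiments that alternating between the weights and the link helps, although their bounds show no gain from it.

Behind this lies a broader question: \emph{does an unknown link make high-dimensional regression any harder than linear regression?} Linear regression has algorithms for many structures and designs, and many of them do not minimize a convex loss. One would like to use all of them for SIMs without analyzing each one again, and to know how much accuracy this costs. For Gaussian features we obtain the following.
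\begin{enumerate}
\item A non-iterative reduction, ROSI, makes every linear regression algorithm work for SIMs with the same number of samples. The nonlinearity acts as additional Gaussian noise (Theorem~\ref{thm:rosi}).
\item An iterative reduction, iROSI, learns a transformation of the labels that lowers this noise. It uses $(1+\epsilon)n$ samples in total and follows a scalar recursion, whatever the algorithm does internally (Theorem~\ref{thm:irosi}). For a consistent algorithm, one iteration raises the signal to noise ratio (SNR) to the Fisher information of the unknown label distribution. Excess risk bounds then carry over with their leading constants (Corollary~\ref{cor:fast}).
\item For every prior on $\ws$, the same recursion, applied to the best possible linear regression estimator and started from above, limits all SIM estimators, including those that know the link (Theorem~\ref{thm:conv}).
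\end{enumerate}
Section~\ref{sec:alg} describes the model and the algorithms, and Section~\ref{sec:theory} states the results with proof sketches. Complete proofs are in the appendix.

\subsection{Related work}

Efficient learning of monotone SIMs goes back to the Isotron and its variants \cite{kalai,kakade}. High-dimensional versions appear in \cite{ganti,rao,dai}. Brillinger \cite{brill} showed that, with Gaussian features, least squares treats the nonlinearity as noise. Plan and Vershynin \cite{pv} extended this to constrained least squares. Thrampoulidis, Abbasi and Hassibi \cite{tah} proved that the generalized Lasso has the same asymptotic error as in an equivalent linear model, for isotropic features and $n\asymp d$. This is the closest precedent for Theorem~\ref{thm:rosi}. Support recovery and inference have required separate analyses \cite{nlc,ebr,sui}. Reductions that change the noise or apply a known nonlinearity are developed in \cite{lbp1,lbp2}, and random rotations are used in reductions to sparse PCA in \cite{bb}.

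The closest precedent for Theorem~\ref{thm:irosi} is due to Meng, Wu and Zhu \cite{mwz}. They solve a generalized linear model with known likelihood by repeatedly calling a Bayesian linear regression routine on pseudo-responses. They model the errors of these responses as Gaussian and leave a rigorous analysis open. Our function $\snr$ in \eqref{eq:snr} is an averaged form of their extrinsic precision. Rigorous recursions are known for approximate message passing (AMP) with regular denoisers \cite{rangan,bmn,rsf,zjvm}. We borrow divergence-free updates \cite{maping} and conditioning on Haar matrices \cite{rsf} from that literature. We also use cross-fitting \cite{dml} and score matching \cite{hyv}, which has been combined with AMP in \cite{fto}.

Exact Bayes risks of generalized linear models were established for product priors in \cite{bkmmz}, and formulas for much more general priors were postulated in \cite{reeves}. Our converse builds on the sample-by-sample method of Reeves and Pfister \cite{rp} and on the view of free energies as solutions of first order equations \cite{mourrat}.

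\paragraph{The PAV:} We fit the link with the Pool Adjacent Violators algorithm, which computes least squares over nondecreasing functions $\R\to[0,1]$. Given $m$ i.i.d.\ pairs $(u_i,y_i)$ with $y_i\in[0,1]$ and $\E[y\mid u]$ nondecreasing, its squared $L^2$ error is $O_P(m^{-2/3})$, uniformly over their distribution \cite[Theorem 2.7.5 and Section 3.4]{vw}.

\section{Statistical model and proposed algorithms}\label{sec:alg}

For each $n$ we have a dimension $d$, a positive definite $d\times d$ matrix $\Sigma$, and a vector $\ws$ drawn from a prior $\pi$ on $\{w:\|w\|_\Sigma=1\}$, where $\langle v,w\rangle_\Sigma=v^\top\Sigma w$. All of these may depend on $n$ in any way. The prior may be a point mass, so worst case guarantees are included. Features are $N(0,\Sigma)$, and the label is drawn from a \emph{channel} $P(\cdot\mid z)$, where $z=\ws^\top x\sim N(0,1)$. The features form the rows of a matrix $X$, and $\vz=X\ws$. Our reductions know none of $\Sigma$, $\pi$ and $P$.

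The accuracy of a vector $w$ and the excess risk of a predictor $\hat h$ are
\[
\acc(w)=\frac{\max\{0,\langle w,\ws\rangle_\Sigma\}^2}{\|w\|_\Sigma^2},\qquad
\cE(\hat h)=\E_x\big(\hat h(x)-\gs(\ws^\top x)\big)^2,
\]
with $\acc(0)=0$.

A \emph{solver} is any measurable, possibly randomized, procedure $A$ that takes an $n\times d$ matrix and $n$ responses. If given more rows, it discards the surplus. A \emph{task} is a set $G(\ws)$ of acceptable outputs, such as the vectors of accuracy at least $q$, or the support of $\ws$. The failure probability in the linear model is
\[
\delta_n(b,\sigma)=\Pr\big[A(X,\;bX\ws+\sigma\vxi)\notin G(\ws)\big],\qquad \vxi\sim N(0,I_n).
\]
We say that $A$ \emph{solves the task at level} $\lambda>0$ if $\delta_n(b,\sigma)\to0$ for all fixed $b,\sigma\in(0,4]$ with $b^2/\sigma^2\ge\lambda$. A nondecreasing, left-continuous $F:(0,\infty)\to[0,1]$ is an \emph{accuracy curve} of $A$ if $A$ solves the task $\acc\ge q$ at level $\lambda$ whenever $q<F(\lambda)$. We put $F(\infty)=\sup F$.

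\subsection{ROSI: Rotation for Single Index models}

ROSI takes a solver $A$, a matrix $X$ with $N\ge n$ rows, a vector $\vr\in\R^N$ and a small parameter $\eta>0$.
\begin{enumerate}
\item Independently draw a uniformly random (Haar) orthogonal $N\times N$ matrix $U$, a vector $\vxi\sim N(0,I_N)$, and scalars $\kappa\sim\mathrm{Unif}[1,2]$ and $\tau\sim\mathrm{Unif}[\eta,2\eta]$.
\item Return $A\big(UX,\ \kappa(U\vr+\tau\vxi)\big)$.
\end{enumerate}
The rotation mixes samples and leaves the coordinates alone, so it preserves $\Sigma$ and the structure of $\ws$. The simplest choice of $\vr$ is the \emph{standardized label vector}, which is $\vy$ centered and scaled to have $\|\vr\|^2=N$.

\subsection{ScoreFit: learning a better response}

Given a pilot estimate $w$, we can improve on the labels. Let $\phi_1,\phi_2,\dots$ enumerate the functions $\cos(\omega u+\omega'y)$ and $\sin(\omega u+\omega'y)$ with rational $\omega,\omega'$. For $c\in\R^p$ let $\phi_c=\sum_{j\le p}c_j\phi_j$, and let $\partial$ denote the derivative in $u$. On $m$ samples $(X,\vy)$, ScoreFit computes $\vu=\sqrt m\,Xw/\|Xw\|$ and solves the quadratic program
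\begin{equation}\label{eq:qp}
\hat c=\arg\min_{c\in\R^p}\ \frac1m\sum_{i=1}^m\phi_c(u_i,y_i)^2+\frac{\|c\|^2}{p}
\qquad\textbf{s.t.}\qquad\frac1m\sum_{i=1}^m\partial\phi_c(u_i,y_i)=1 .
\end{equation}
It returns the vector with entries $u_i-\phi_{\hat c}(u_i,y_i)$, scaled to norm $\sqrt m$. Whenever a response vector is undefined, we use the all-ones vector.

The constraint makes the average derivative of the new response in $u$ zero. By Gaussian integration by parts, the response is then nearly uncorrelated with the error of the pilot. Its regression on $x$ is therefore again a multiple of $\ws$, up to sampling error.

\subsection{iROSI: Iterative ROSI}

Algorithm~\ref{alg:irosi} alternates the two steps. The response on a fold is always built from a pilot that has never seen that fold, and every call to a solver uses all but at most $T$ of the $K$ folds.

\begin{algorithm}[ht]
\caption{iROSI}\label{alg:irosi}
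\begin{algorithmic}[1]
\REQUIRE Solvers $A$ and $B$; integers $K>T\ge1$ and $p$; $\eta>0$; folds $(X_i,\vy_i)_{i\le K}$ of $m=\lceil n/(K-T)\rceil$ samples each.
\FOR{$t=0,\dots,T$ and each $S\subseteq[K]$ with $|S|=K-T+t$}
\STATE For $i\in S$, let $\vr_{i,S}$ be the standardized $\vy_i$ if $t=0$, and $\mathrm{ScoreFit}(X_i,\vy_i,w_{S\setminus\{i\}})$ if $t\ge1$.
\STATE Stack the $X_i$ and the $\vr_{i,S}$, $i\in S$, into $X_S$ and $\vr_S$.
\STATE Set $w_S=\mathrm{ROSI}(A,X_S,\vr_S)$, with $B$ in place of $A$ if $t=T$.
\ENDFOR
\STATE Output $\hat w=w_{[K]}$.
\end{algorithmic}
\end{algorithm}

\paragraph{Remarks:} For prediction we take $B=A$, fit $\hat g$ by running PAV on the pairs $(\hat w^\top x_i,y_i)$ from $\lceil\epsilon n/2\rceil$ held-out samples, and return $\hat h(x)=\hat g(\hat w^\top x)$. For large $K$ the total number of samples is at most $(1+\epsilon)n$. There are $\sum_{t\le T}\binom Kt$ solver calls, a number independent of $n$ and $d$. All other steps take polynomially many arithmetic operations.

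\section{Theoretical analysis of ROSI and iROSI}\label{sec:theory}

All results use A1 and A2. We use A3 only for prediction and A4 only for the converse.
\begin{enumerate}
\item[A1.] The features are i.i.d.\ $N(0,\Sigma)$ and independent of $\ws$.
\item[A2.] Given $\ws$ and the features, the labels are independent with $y_i\sim P(\cdot\mid z_i)$. The channel does not depend on $n$, $\E y^2<\infty$, and $\theta=\E[yz]>0$.
\item[A3.] $y\in[0,1]$, and $\gs(z)=\E[y\mid z]$ is nondecreasing and $1$-Lipschitz.
\item[A4.] The channel has a density $P(y\mid z)\le1$ with respect to a $\sigma$-finite measure $\nu$. The marginal density $\bar P(y)=\E_zP(y\mid z)$ satisfies $\int\bar P^{1/2}d\nu<\infty$, and the quantity $\cI$ below is finite.
\end{enumerate}
If only \eqref{eq:sim} is assumed, with $y\in[0,1]$ as in \cite{ganti}, then replacing $y$ by a $\mathrm{Bernoulli}(y)$ draw produces a channel with the same link.

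A pilot of accuracy $q$ gives a normalized score distributed as $u_q=\sqrt q\,z+\sqrt{1-q}\,\zeta$, where $\zeta\sim N(0,1)$ is independent of $(z,y)$. Define
\begin{equation}\label{eq:snr}
M(q)=\E\Var(z\mid u_q,y),\qquad
\snr(q)=\frac1{M(q)}-\frac1{1-q}\quad(q<1),\qquad
\lambda_0=\frac{\theta^2}{\Var(y)-\theta^2},
\end{equation}
where $+\infty$ is allowed. By Lemma~\ref{lem:snr}, $\snr$ is continuous, nondecreasing and at least $\lambda_0$. Let $\cI=\snr(1)$ be its limit at $1$. For regular channels $\cI$ is the Fisher information $\E(\partial_z\log P(y\mid z))^2$. In particular, A4 holds for binary labels with a Lipschitz link whenever $\E[\gs'^2/(\gs(1-\gs))]<\infty$. Finally, let $R(q)=\E\Var(\gs(z)\mid u_q)$, the excess risk of the best function of $u_q$.

Our first result is non-asymptotic. Let $\fail(X,\vr)$ be the probability, over its own randomness and that of $A$, that $\mathrm{ROSI}(A,X,\vr)\notin G(\ws)$. Write $\cos(\vr,\vz)=\langle\vr,\vz\rangle/(\|\vr\|\|\vz\|)$.

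\begin{thm}\label{thm:rosi}
Let $0<\rho<1$ and $0<\lambda<\rho^2/(1-\rho^2)$. There is $\eta_0(\rho,\lambda)>0$ such that the following holds for all $\eta\le\eta_0$, $L\ge1$, $D\ge0$, and every solver and task. If $V\subseteq\R^N$ is a random subspace of dimension at most $L$ that is conditionally independent of $X$ given $(\ws,\vz)$, then
\[
\E\sup\Big\{\fail(X,\vr):\ \|\vr\|^2=N,\ \cos(\vr,\vz)\ge\rho,\ \dist(\vr,V)\le D\Big\}
\le C\Big(\int_{\cK}\delta_n\Big)^{1/4}+Ce^{-N/C}.
\]
Here $\cK=\{(b,\sigma)\in[\eta,4]^2:b^2/\sigma^2\ge\lambda\}$, $\sup\emptyset=0$, and $C$ depends only on $\eta,L,D$.

In particular, ROSI applied to $n$ standardized SIM labels succeeds, with probability tending to one, in every task that $A$ solves at a level $\lambda<\lambda_0$, provided $\eta$ is small enough.
\end{thm}

\paragraph{Proof Sketch:} After a rotation that fixes $\vz$, the space $V$ lies in the span of $\vz$ and $L$ independent Gaussian vectors. Each fixed combination of these is an exact linear model. The scalars $\kappa,\tau$ spread its parameters over $\cK$, and a maximal inequality handles all combinations at once.

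\medskip
The next theorem is our main result. Given an accuracy curve $F$, define
\begin{equation}\label{eq:rec}
q_t=F(\lambda_t),\qquad\lambda_{t+1}=\snr(q_t),\qquad t=0,1,\dots
\end{equation}
Then $q_t$ increases to the smallest fixed point $q^-$ of $F\circ\snr$, and $\lambda_t$ increases to $\snr(q^-)$.

\begin{thm}\label{thm:irosi}
Assume A1--A2, and let $A$ have an accuracy curve $F$ with $F(\lambda_0)>0$. Fix $K>T\ge1$ and $0<\lambda<\lambda_T$. For every sufficiently large constant $p$ and sufficiently small constant $\eta$, iROSI succeeds, with probability tending to one, in every task that $B$ solves at level $\lambda$.

Consequently, for every $\epsilon>0$, a constant number of calls to $A$ on $(1+\epsilon)n$ SIM samples gives $\acc(\hat w)\ge q^--\epsilon$ with probability tending to one. Under A3 it also gives $\cE(\hat h)\le R(q^-)+\epsilon$.
\end{thm}

\paragraph{Proof Sketch:} ScoreFit turns a pilot of accuracy $q$ into a response with SNR close to $\snr(q)$. The difficulty is that the stacked response depends on the design through earlier outputs of a solver about which we know nothing. We insert a hidden rotation in each fold, which no solver can detect. Because of the constraint in \eqref{eq:qp}, every rotated response stays within distance $O_P(1)$ of the span of the rotated index and boundedly many Gaussian vectors that are independent of the rotated design. Theorem~\ref{thm:rosi} then applies to each call.

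\begin{corollary}\label{cor:fast}
Assume A1--A3 and $\Var(y\mid z)\le\sigma_\star^2$, where $\sigma_\star>0$. Suppose $e_n\to0$ and that, for all fixed $b,\sigma\in(0,4]$,
\[
\|A(X,bX\ws+\sigma\vxi)-b\ws\|_\Sigma^2\le\sigma^2e_n
\]
with probability tending to one. For every $\epsilon>0$, iROSI with $T=1$, suitable constants $K,p,\eta$, and $(1+\epsilon)n$ samples achieves
\[
\cE(\hat h)\le(1+\epsilon)\,\sigma_\star^2\,e_n+O_P(n^{-2/3}).
\]
\end{corollary}

For the converse, call $Q$ a \emph{ceiling} for a sequence of data sets if $\E(\acc(\hat w)-Q)_+\to0$ for every sequence of estimators. These estimators may know $\Sigma$, $\pi$ and $P$, and may use unlimited computation.

\begin{thm}\label{thm:conv}
Assume A1, A2 and A4. Let $\bar F:(0,\infty)\to[0,1]$ be nondecreasing and right-continuous. Suppose that, for each $\lambda$, $\bar F(\lambda)$ is a ceiling for $n$ samples of the linear model $y=\sqrt\lambda\,z+\xi$, $\xi\sim N(0,1)$. Let $q^+$ be the largest fixed point of $\bar F\circ\snr$. Then, for every $\epsilon\in(0,1)$, $q^+$ is a ceiling for $(1-\epsilon)n$ SIM samples. Under A3, every predictor $\hat h$ computed from these samples has $\liminf_n\E\,\cE(\hat h)\ge R(q^+)$.
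\end{thm}

\paragraph{Proof Sketch:} Consider data with $k$ SIM samples and $l$ linear samples. For most $(k,l)$, the expected change in log-likelihood from one more sample of either kind is a known function of the posterior accuracy. The increments sum to zero around every square of the $(k,l)$ lattice. This forces the accuracy not to increase when linear samples of sufficiently high SNR are exchanged for SIM samples.

\paragraph{Remarks:} Suppose that $A$ is optimal for linear regression, in the sense that we can take $F=\bar F$, and that $F\circ\snr$ has a single fixed point. Then $q^-=q^+$. So iROSI with $(1+\epsilon)n$ samples does as well, up to $\epsilon$, as the Bayes rule that knows the channel and has $(1-\epsilon)n$ samples. If $A$ is efficient, the unknown link then has no statistical cost and no more than a polynomial computational cost. When there are several fixed points, the two theorems can leave a gap.

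\paragraph{The constant $\theta$:} The bounds of \cite{ganti} deteriorate as $\theta$ decreases, and the same is true of ROSI through $\lambda_0$. Iteration replaces $\lambda_0$ by $\snr(q^-)$, which equals $\cI$ for a consistent solver. For noiseless one-bit labels, $\lambda_0=2/(\pi-2)$ while $\cI=\infty$. In Corollary~\ref{cor:fast}, $\theta$ has left the bound, although it still affects how large $n$ must be. The level $\cI$ cannot be raised in general, because for least squares in fixed dimension it gives the Cram\'er--Rao bound of the model with known channel.

\paragraph{Comparisons to existing results:} The equivalent linear model of \cite{tah} has SNR $\lambda_0$. Theorem~\ref{thm:rosi} makes every smaller SNR available to every algorithm, for every covariance and dimension, and Theorem~\ref{thm:irosi} goes past it. In the setting of \cite{ganti}, whose bound decays as $n^{-1/4}$, Corollary~\ref{cor:fast} with the square-root Lasso \cite{bcw} gives $O_P(s\log(d)/n+n^{-2/3})$ when $s\log d=o(n)$. Group sparse and low rank solvers can be substituted with no further analysis. So can solvers designed for ill-conditioned covariances on which the Lasso fails \cite{kkmr}.

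Unlike AMP analyses, Theorem~\ref{thm:irosi} needs no regularity of the solver and no knowledge of $\Sigma$, which in general cannot be estimated when $d\gg n$. As a check, take $\Sigma=I$, $\pi$ uniform and $n/d\to\alpha$. The Bayes accuracy of the linear model solves $q/(1-q)=\alpha\lambda/(1+\lambda(1-q))$. Substituting $\lambda=\snr(q)$ gives $q/(1-q)=\alpha(1-q-M(q))/(1-q)^2$, the fixed point equation of \cite{bkmmz} for a Gaussian prior.

\section{Conclusions}

For Gaussian features, learning a SIM reduces to linear regression with the same covariance and the same structural constraint. A single function of the channel, $\snr$, governs both the reduction and the converse. Theorems~\ref{thm:irosi} and \ref{thm:conv} are asymptotic in $n$ for a fixed channel, the number of solver calls grows exponentially in $T$, and we have not tested the algorithms empirically. Non-Gaussian features and the range between multiple fixed points remain open.

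\begin{thebibliography}{99}\small
\bibitem{bkmmz} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane and L.~Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{PNAS}, 2019.
\bibitem{bcw} A.~Belloni, V.~Chernozhukov and L.~Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. \emph{Biometrika}, 2011.
\bibitem{bmn} R.~Berthier, A.~Montanari and P.-M.~Nguyen. State evolution for approximate message passing with non-separable functions. \emph{Information and Inference}, 2020.
\bibitem{bb} M.~Brennan and G.~Bresler. Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. \emph{COLT}, 2019.
\bibitem{brill} D.~Brillinger. A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}, 1982.
\bibitem{dml} V.~Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 2018.
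\bibitem{dai} R.~Dai, H.~Song, R.~F.~Barber and G.~Raskutti. Convergence guarantee for the sparse monotone single index model. arXiv:2105.07587.
\bibitem{df} P.~Diaconis and D.~Freedman. Asymptotics of graphical projection pursuit. \emph{Annals of Statistics}, 1984.
\bibitem{ebr} H.~Eftekhari, M.~Banerjee and Y.~Ritov. Inference in high-dimensional single-index models under symmetric designs. arXiv:1909.03540.
\bibitem{fto} T.~Furudoi, T.~Takahashi and H.~Ochiai. State-evolution-based score matching for generalized approximate message passing. arXiv:2606.29224.
\bibitem{ganti} R.~Ganti, N.~Rao, R.~Willett and R.~Nowak. Learning single index models in high dimensions. arXiv:1506.08910.
\bibitem{gsv} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{gwsv} D.~Guo, Y.~Wu, S.~Shamai and S.~Verd\'u. Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inf. Theory}, 2011.
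\bibitem{hyv} A.~Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{JMLR}, 2005.
\bibitem{kakade} S.~Kakade, A.~Kalai, V.~Kanade and O.~Shamir. Efficient learning of generalized linear and single index models with isotonic regression. \emph{NIPS}, 2011.
\bibitem{kalai} A.~Kalai and R.~Sastry. The Isotron algorithm: high-dimensional isotonic regression. \emph{COLT}, 2009.
\bibitem{kkmr} J.~Kelner, F.~Koehler, R.~Meka and D.~Rohatgi. On the power of preconditioning in sparse linear regression. \emph{FOCS}, 2021.
\bibitem{lbp1} M.~Lou, G.~Bresler and A.~Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717.
\bibitem{lbp2} M.~Lou, G.~Bresler and A.~Pananjady. Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.
\bibitem{maping} J.~Ma and L.~Ping. Orthogonal AMP. \emph{IEEE Access}, 2017.
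\bibitem{mwz} X.~Meng, S.~Wu and J.~Zhu. A unified Bayesian inference framework for generalized linear models. arXiv:1712.10288.
\bibitem{mourrat} J.-C.~Mourrat. Hamilton--Jacobi equations for mean-field disordered systems. \emph{Annales Henri Lebesgue}, 2021.
\bibitem{nlc} M.~Neykov, J.~S.~Liu and T.~Cai. $L_1$-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. \emph{JMLR}, 2016.
\bibitem{pv} Y.~Plan and R.~Vershynin. The generalized Lasso with non-linear observations. \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem{rangan} S.~Rangan. Generalized approximate message passing for estimation with random linear mixing. \emph{ISIT}, 2011.
\bibitem{rsf} S.~Rangan, P.~Schniter and A.~Fletcher. Vector approximate message passing. \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem{rao} N.~Rao, R.~Ganti, L.~Balzano, R.~Willett and R.~Nowak. On learning high dimensional structured single index models. arXiv:1603.03980.
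\bibitem{reeves} G.~Reeves. Additivity of information in multilayer networks via additive Gaussian noise transforms. arXiv:1710.04580.
\bibitem{rp} G.~Reeves and H.~Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem{sui} K.~Sawaya, Y.~Uematsu and M.~Imaizumi. High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.
\bibitem{stam} A.~J.~Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Information and Control}, 1959.
\bibitem{stein} E.~M.~Stein. \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton, 1970.
\bibitem{tah} C.~Thrampoulidis, E.~Abbasi and B.~Hassibi. The LASSO with non-linear measurements is equivalent to one with linear measurements. arXiv:1506.02181.
\bibitem{vw} A.~van der Vaart and J.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
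\bibitem{zjvm} Y.~Zhang, H.~C.~Ji, R.~Venkataramanan and M.~Mondelli. Optimal estimation in orthogonally invariant generalized linear models: spectral initialization and approximate message passing. arXiv:2602.09240.
\end{thebibliography}

\appendix
\section{Preliminaries}

Let $\cT$ be the linear span of the functions $\cos(\omega u+\omega'y)$ and $\sin(\omega u+\omega'y)$ with real $\omega,\omega'$. By uniqueness of Fourier transforms, $\cT$ is dense in $L^2$ of every probability measure on $\R^2$. For $q\in[0,1]$ define
\[
J(q)=\sup_{\phi\in\cT}\big\{2\,\E\,\partial\phi(u_q,y)-\E\,\phi(u_q,y)^2\big\}.
\]
Optimizing over the scale of $\phi$ gives $1/J(q)=\inf\{\E\phi^2:\phi\in\cT,\ \E\,\partial\phi=1\}$.

\begin{lemma}\label{lem:snr}
\emph{(a)} The function $\snr:[0,1]\to[\lambda_0,\infty]$ is well defined, continuous and nondecreasing.

\emph{(b)} For $q\in(0,1]$, $\displaystyle\frac{1-1/J(q)}{q}=\frac{\snr(q)}{1+\snr(q)}$, where $\infty/\infty=1$.

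\emph{(c)} If A3 holds and $\Var(y\mid z)\le\sigma_\star^2$, then $\cI\ge\E\gs'(z)^2/\sigma_\star^2$.
\end{lemma}

\begin{proof}
Let $q<1$. Integration by parts in $\zeta$ gives $\E\,\partial\phi=\E[\zeta\phi]/\sqrt{1-q}$. Also $\E\Var(\zeta\mid u_q,y)=qM(q)/(1-q)$. By density of $\cT$,
\[
J(q)=\frac{\E(\E[\zeta\mid u_q,y])^2}{1-q}=\frac{1-q-qM(q)}{(1-q)^2}.
\]
Hence for $0<q<1$ both sides of (b) equal $(1-q-M)/(1-q-qM)$.

Monotonicity is a form of Stam's inequality \cite{stam}. For $a\in(0,1)$ and $q\in(0,1]$, realize $u_{aq}=\sqrt a\,u_q+\sqrt{1-a}\,\zeta'$ with a fresh Gaussian $\zeta'$. Suppose $\E\,\partial\phi(u_{aq},y)=1$. Averaging over $\zeta'$ gives a function $\tilde\phi(u_q,y)$ with $\tilde\phi\in\cT$ and $\E\,\partial\tilde\phi=\sqrt a$. Moreover $\E[\zeta'\phi]=\sqrt{1-a}$. By Bessel's inequality,
\[
\E\phi^2\ge\E\tilde\phi^2+1-a\ge a/J(q)+1-a .
\]
So $1-1/J(aq)\le a(1-1/J(q))$, and the left side of (b) is nondecreasing on $(0,1]$. It is also lower semicontinuous, because $J$ is a supremum of continuous functions. It is therefore continuous at $1$, which proves (b) there.

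The function $M$ is continuous on $[0,1)$, by continuity of the minimum mean square error in Gaussian noise \cite{gwsv}, applied conditionally on $y$. Next, $(y-\E y)/\theta$ equals $z$ plus an error of variance $1/\lambda_0$ that is uncorrelated with $z$ and $\zeta$. The best linear estimate of $z$ from this variable and $u_q$ shows that $1/M(q)\ge\lambda_0+1/(1-q)$. This proves (a).

For (c), write $u=u_q$ and $z=\sqrt q\,u+\sqrt{1-q}\,\zeta''$, with $\zeta''$ independent of $u$. Since $M\le1-q$, for every $\psi=\psi(u,y)$ we have
\[
\snr(q)\ge\frac{1-q-M}{(1-q)^2}=\frac{\E(\E[\zeta''\mid u,y])^2}{1-q}\ge\frac{(\E\,\zeta''\psi)^2}{(1-q)\E\psi^2}.
\]
Take $\psi=\gs'(u)(y-\gs(u))$. Then $\E\,\zeta''\psi=\sqrt{1-q}\;\E[\gs'(u)\gs'(z)]$ and $\E\psi^2\le\sigma_\star^2\E\gs'^2+\E(z-u)^2$. As $q\to1$, $\E[\gs'(u)\gs'(z)]\to\E\gs'^2$, which gives (c).
\end{proof}

Part (b) gives $\cI=J(1)-1$. For a regular channel, $\E\,\partial\phi(z,y)=\E[\phi\cdot(z-\partial_z\log P(y\mid z))]$, which identifies $\cI$ with the Fisher information.

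The next lemma is a multi-parameter relative of Stein's maximal inequality for semigroups \cite{stein}. Its constant does not depend on $N$.

\begin{lemma}\label{lem:max}
Let $\psi:\R^N\to[0,1]$ be measurable. Let $\Xi\in\R^{N\times L}$ and $\vxi\in\R^N$ have independent $N(0,1)$ entries, and put $\Psi(\alpha)=\E_{\vxi}\,\psi(\Xi\alpha+\sqrt{1-\|\alpha\|^2}\,\vxi)$. For $s<1$,
\[
\E\sup_{\|\alpha\|\le s}\Psi(\alpha)\le C(s,L)\sqrt{\E\psi(\vxi)} .
\]
\end{lemma}

\begin{proof}
Let $\psi=\sum_k\psi_k$ be the Hermite expansion by degree, so that $\E\psi_k^2\le\E\psi$. For fixed $\alpha\ne0$, Mehler's formula gives $\Psi(\alpha)=\sum_k\Psi_k(\alpha)$ in $L^2$, where $\Psi_k(\alpha)=\|\alpha\|^k\psi_k(\Xi\alpha/\|\alpha\|)$. The monomials of $\psi_k$ have degrees $k,k-2,\dots$, so $\Psi_k$ is a homogeneous polynomial of degree $k$ in $\alpha$.

These polynomials form a rotation invariant space of dimension at most $(k+1)^L$. Take a basis that is orthonormal for the uniform probability on the unit sphere. The sum of its squares is rotation invariant, so on the sphere it equals the dimension. By Cauchy--Schwarz, the maximum of $\Psi_k^2$ on the sphere is at most $(k+1)^L$ times its average. Since $\E\Psi_k(\alpha)^2=\E\psi_k^2$ for unit $\alpha$,
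\[
\E\sup_{\|\alpha\|\le s}|\Psi_k(\alpha)|\le s^k(k+1)^{L/2}\sqrt{\E\psi}.
\]
These bounds are summable, so $\sum_k\Psi_k$ converges uniformly almost surely. The sum and $\Psi$ are both continuous in $\alpha$, and they agree almost surely on a countable dense set. Hence they agree everywhere.
\end{proof}

We also use the following standard fact; see \cite{rsf}.

\begin{proposition}\label{prop:haar}
Let $U$ be a Haar orthogonal matrix. Given the restriction of $U$ to a subspace $H$, its restriction to $H^\perp$ is a uniformly random isometry onto $(UH)^\perp$. By induction, the same holds when finitely many independent Haar matrices are explored by successively revealing products $U\bm a$ or $U^\top\bm a$, each $\bm a$ being determined by earlier answers and independent randomness. In that case $H$ is the subspace on which $U$ has been revealed.
\end{proposition}

\section{Proof of Theorem~\ref{thm:rosi}}

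We may assume $N>L$. Enlarge $V$, as a function of $(V,\vz)$, so that it contains $\vz$ and has dimension exactly $L+1$.

\paragraph{Step 1: a Gaussian subspace.} Given $(\ws,\vz)$, we have $X=\vz(\Sigma\ws)^\top+X'$, where $X'$ has i.i.d.\ centered Gaussian rows. So the conditional law of $X$ is invariant under orthogonal maps that fix $\vz$. Let $O$ be a uniformly random such map. Given $(\ws,\vz,V,O)$, the matrix $OX$ still has this conditional law. Also, $OV$ is a uniformly random $(L+1)$-dimensional subspace containing $\vz$. Since $\fail(OX,O\vr)=\fail(X,\vr)$, replacing $(X,V)$ by $(OX,OV)$ does not change the supremum. We may therefore assume that $V$ is the column span of $[\vz,\Xi]$, where $\Xi\in\R^{N\times L}$ is standard Gaussian and independent of $(\ws,X)$.

Outside an event of probability $Ce^{-N/C}$, the matrix $[\vz,\Xi]^\top[\vz,\Xi]/N$ is within $\eta$ of the identity in operator norm. We work on this event.

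\paragraph{Step 2: projection onto $V$.} Let $\vr$ be admissible in the supremum, and let $\vr'=a_0\vz+\Xi a$ be its projection onto $V$. The likelihood ratio of $N(U\vr,\tau^2I)$ to $N(U\vr',\tau^2I)$ has second moment at most $e^{D^2/\eta^2}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:shift}
\fail(X,\vr)\le e^{D^2/(2\eta^2)}\sqrt{\fail(X,\vr')}.
\end{equation}
Take $\eta_0\le\rho/4$. From $\|\vr'\|^2\le N$ we get $a_0^2+\|a\|^2\le(1-\eta)^{-1}\le2$. From $\langle\vr',\vz\rangle=\langle\vr,\vz\rangle\ge\rho N\sqrt{1-\eta}$ we get $a_0\ge\rho-3\eta\ge\eta$.

\paragraph{Step 3: comparison with linear models.} Since $U^\top\vxi$ is standard Gaussian and independent of $U$, we may add the noise before rotating. Write
\[
\kappa(\vr'+\tau\vxi)=b\vz+\sigma\big(\Xi\alpha+\sqrt{1-\|\alpha\|^2}\,\vxi\big),\qquad
b=\kappa a_0,\quad\sigma=\kappa\sqrt{\|a\|^2+\tau^2},\quad\alpha=\frac{a}{\sqrt{\|a\|^2+\tau^2}} .
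\]
Then $\|\alpha\|^2\le s^2:=2/(2+\eta^2)$ and $b,\sigma\in[\eta,4]$. If $\eta_0(\rho,\lambda)$ is small enough, then
\[
\frac{b^2}{\sigma^2}\ge\frac{(\rho-3\eta)^2}{(1-\eta)^{-1}-(\rho-3\eta)^2+4\eta^2}\ge\lambda ,
\]
so $(b,\sigma)\in\cK$. The map $(\kappa,\tau)\mapsto(b,\sigma)$ is injective, with Jacobian $a_0\kappa\tau/\sqrt{\|a\|^2+\tau^2}\ge\eta^2/2$. Thus $(b,\sigma)$ has density at most $2/\eta^3$.

Fix $(\ws,X)$. Let $\psi_{b,\sigma}(\bm v)$ be the probability, over $U$ and the randomness of $A$, that $A(UX,U(b\vz+\sigma\bm v))\notin G(\ws)$. Let $\Psi_{b,\sigma}$ be the corresponding function in Lemma~\ref{lem:max}. We have shown that
\[
\fail(X,\vr')\le\frac2{\eta^3}\int_{\cK}\sup_{\|\alpha\|\le s}\Psi_{b,\sigma}(\alpha)\,db\,d\sigma ,
\]
and the right side does not depend on $\vr$. The linear model is rotation invariant, so the average of $\psi_{b,\sigma}(\vxi)$ over $(\ws,X,\vxi)$ is $\delta_n(b,\sigma)$. By Lemma~\ref{lem:max} and Jensen's inequality, the right side has expectation at most $C\int_\cK\sqrt{\delta_n}\le C'(\int_\cK\delta_n)^{1/2}$. Combining this with \eqref{eq:shift} and Jensen's inequality proves the bound.

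For the last claim, let $V$ be the span of the standardized label vector $\vr$, and let $D=0$. The required conditional independence is A2. By the law of large numbers, $\cos(\vr,\vz)\to\theta/\sqrt{\Var(y)}=\sqrt{\lambda_0/(1+\lambda_0)}$. Choose $\rho$ slightly below this limit. Finally, $\int_\cK\delta_n\to0$ by dominated convergence. \qed

\section{Guarantees for ScoreFit}

\begin{lemma}\label{lem:fit}
Let $q_\circ\in(0,1]$ and $\rho\in(0,1)$ satisfy $\rho^2/(1-\rho^2)<\snr(q_\circ)$. The following holds for every sufficiently large fixed $p$. Condition on $\ws$, and let $w,v$ be nonrandom with $\acc(w)\ge q_\circ$, $\|v\|_\Sigma=1$ and $\langle v,\ws\rangle_\Sigma=0$. Then the output $\vr$ of ScoreFit on $m$ samples with pilot $w$ satisfies
\[
\text{\emph{(a)}}\quad\langle\vr,Xv\rangle=O_P(\sqrt m),\qquad\qquad
\text{\emph{(b)}}\quad\cos(\vr,\vz)\ge\rho-o_P(1),
\]
uniformly in $d,\Sigma,\ws,w,v$.
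\end{lemma}

\begin{proof}
Let $\Phi=(\phi_1,\dots,\phi_p)^\top$, $a_q=\E\,\partial\Phi(u_q,y)$ and $G_q=\E\,\Phi\Phi^\top+I/p$. Put
\[
J_p(q)=a_q^\top G_q^{-1}a_q=\sup_{c\in\R^p}\big\{2\E\,\partial\phi_c-\E\phi_c^2-\|c\|^2/p\big\}.
\]
This function is continuous in $q$. It increases to $J(q)$ as $p\to\infty$, because both expectations are continuous in the frequencies. By Lemma~\ref{lem:snr}, $J(q)(1-\rho^2q)>1$ on $[q_\circ,1]$. So the increasing open sets $\{q:J_p(q)(1-\rho^2q)>1\}$ cover this compact interval, and for all large $p$
\begin{equation}\label{eq:Jp}
1/J_p(q)<1-\rho^2q\qquad\text{for all }q\in[q_\circ,1].
\end{equation}

Let $q=\acc(w)$ and $\vu^0=Xw/\|w\|_\Sigma$. The triples $(u_i^0,z_i,y_i)$ are i.i.d.\ copies of $(u_q,z,y)$, and $\|\vu-\vu^0\|=O_P(1)$. The functions $\phi_j$ and $\partial\phi_j$ are bounded and Lipschitz. Hence the empirical versions $\hat a,\hat G$ that appear in \eqref{eq:qp} are within $O_P(m^{-1/2})$ of $a_q,G_q$. The optimal value of \eqref{eq:qp} is $1/\hat J$, where $\hat J=\hat a^\top\hat G^{-1}\hat a=J_p(q)+o_P(1)$.

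Let $\vr'=\vu-\phi_{\hat c}(\vu,\vy)$ be the unscaled output, so that $\|\vr'-\vu\|^2\le\|\vu\|^2/\hat J$. By \eqref{eq:Jp}, with probability tending to one $\|\hat c\|^2\le p$, the ratio $\|\vr'\|/\sqrt m$ is bounded below by a positive constant, and
\begin{equation}\label{eq:cosu}
\cos(\vr',\vu)\ge\sqrt{1-1/\hat J}\ge\rho\sqrt q-o_P(1).
\end{equation}

Let $\beta=\langle v,w\rangle_\Sigma/\|w\|_\Sigma$. For one sample, $v^\top x$ is independent of $(u^0-\beta v^\top x,\,y)$. Hence $\E[u^0v^\top x]=\beta$ and, by integration by parts, $\E[\Phi(u^0,y)v^\top x]=\beta a_q$. Since $\hat c^\top\hat a=1$,
\[
\langle\vr',Xv\rangle/m=\beta(1-\hat c^\top a_q)+O_P(m^{-1/2})=O_P(m^{-1/2}).
\]
This proves (a). If $q<1$, then $\vu^0=\sqrt q\,\vz+\sqrt{1-q}\,Xv'$ for a vector $v'$ to which (a) applies; if $q=1$, then $\vu^0=\vz$. In both cases $\langle\vr,\vu\rangle=\sqrt q\,\langle\vr,\vz\rangle+O_P(\sqrt m)$, and (b) follows from \eqref{eq:cosu}.
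\end{proof}

\section{Proof of Theorem~\ref{thm:irosi} and Corollary~\ref{cor:fast}}

Since $\snr\ge\lambda_0$ and both maps in \eqref{eq:rec} are nondecreasing, the sequence $q_t$ is nondecreasing and lies below every fixed point. Its limit is a fixed point by left-continuity. So it is $q^-$, as claimed in Section~\ref{sec:theory}.

\paragraph{Parameters.} Set $\lambda'_T=\lambda$. For $t=T-1,\dots,0$, use left-continuity to choose first $q'_t\in(0,q_t)$ with $\snr(q'_t)>\lambda'_{t+1}$, and then $\lambda'_t\in(0,\lambda_t)$ with $F(\lambda'_t)>q'_t$. Choose $\rho_t\in(0,1)$ such that
\[
\lambda'_0<\frac{\rho_0^2}{1-\rho_0^2}<\lambda_0,\qquad
\lambda'_t<\frac{\rho_t^2}{1-\rho_t^2}<\snr(q'_{t-1})\quad(1\le t\le T).
\]
Take $\eta\le\min_t\eta_0(\rho_t,\lambda'_t)$. Take $p$ so large that, for each $t\ge1$, Lemma~\ref{lem:fit} holds with $q_\circ=q'_{t-1}$ and some $\rho>\rho_t$.

In round $t<T$ the task is $\acc\ge q'_t$, and in round $T$ it is the task of $B$. In either case the solver solves it at level $\lambda'_t$. We show by induction on $t$ that all calls of round $t$ succeed with probability tending to one. Assume this for the earlier rounds. The total number of calls is bounded.

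\paragraph{Step 1: hidden rotations.} Let $U_1,\dots,U_K$ be Haar $m\times m$ matrices, independent of each other and of the data. Put $\bar X_i=U_iX_i$ and $\bar\vr_{i,S}=U_i\vr_{i,S}$. ROSI begins with a fresh Haar rotation. We may therefore give it the stacked pair $(\bar X_S,\bar\vr_S)$ in place of $(X_S,\vr_S)$ without changing the joint law of the data and all outputs. We analyze this version. By rotation invariance of $X_i$, the matrices $U_i$ are independent and Haar conditionally on $\mathcal F_0=\sigma(\ws,\bar X_1,\dots,\bar X_K)$.

\paragraph{Step 2: the geometry of one fold.} Fix a fold $i$ and write $\vz=X_i\ws$. Let $S_1,S_2,\dots$ be the sets from earlier rounds that do not contain $i$, in the order in which they are processed. Given $\ws$, the pilots $w_{S_1},w_{S_2},\dots$ are jointly independent of $(X_i,\vy_i)$. In this step we condition on $\ws$ and on these pilots. By the induction hypothesis, we may assume that each has the accuracy required in its round.

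Let $\vr_0$ be the standardized $\vy_i$, and let $\vr_j$ be the output of ScoreFit with pilot $w_{S_j}$. Apply Gram--Schmidt in $\langle\cdot,\cdot\rangle_\Sigma$ to $\ws,w_{S_1},w_{S_2},\dots$, obtaining $\ws,v_1,v_2,\dots$, and put $\vs_j=X_iv_j$. Then apply Euclidean Gram--Schmidt to the list
\begin{equation}\label{eq:list}
\vz,\ \vr_0,\ \vs_1,\ \vr_1,\ \vs_2,\ \vr_2,\ \dots
\end{equation}
obtaining $\vz/\|\vz\|,\vf_0,\ve_1,\vf_1,\ve_2,\vf_2,\dots$. In both procedures, a vector in the span of its predecessors yields $0$.

The vector $X_iw_{S_j}$ is a fixed combination of $\vz,\vs_1,\dots,\vs_j$, so $\vr_j$ is a function of these vectors and $\vy_i$. If $v_j\ne0$, then $\vs_j$ is standard Gaussian and independent of $(\vz,\vy_i,\vs_1,\dots,\vs_{j-1})$, and hence of its predecessors in \eqref{eq:list}. They span a space of bounded dimension, so $\|\sqrt m\,\ve_j-\vs_j\|=O_P(1)$. This also holds if $v_j=0$. By Lemma~\ref{lem:fit}(a) and $\|\vr_k\|=\sqrt m$, we get $\langle\vr_k,\ve_j\rangle=O_P(1)$ for $1\le j\le k$. Therefore
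\begin{equation}\label{eq:expand}
\Big\|\vr_k-\frac{\langle\vr_k,\vz\rangle}{\|\vz\|^2}\vz-\sum_{j=0}^k\langle\vr_k,\vf_j\rangle\vf_j\Big\|=O_P(1).
\end{equation}
The bounds are uniform in the pilots, so \eqref{eq:expand} also holds unconditionally.

Now let $S$ be a set of round $t$. Apply Lemma~\ref{lem:fit}(b) to each of its folds, or the law of large numbers if $t=0$. Since $\|X_i\ws\|/\sqrt m\to1$ and the $U_i$ preserve inner products,
\begin{equation}\label{eq:angle}
\Pr\big[\cos(\bar\vr_S,\bar X_S\ws)\ge\rho_t\big]\to1 .
\end{equation}

\paragraph{Step 3: coupling with independent noise.} We drop the conditioning of Step 2 and generate the same run starting from $\mathcal F_0$. First, for each fold $i$, reveal $\vz=U_i^\top\bar X_i\ws$, draw $\vy_i$ from the channel, and reveal $U_i\vr_0$. Then go through the calls of the earlier rounds in order. At the call for a set $S'$, compute $w_{S'}$ from $(\bar X_{S'},\bar\vr_{S'})$ and fresh randomness. For each $i\notin S'$, with $S'=S_j$ in the list of fold $i$, reveal $\vs_j=U_i^\top\bar X_iv_j$, compute $\vr_j$, and reveal $U_i\vr_j$. Each query is determined by the past, so Proposition~\ref{prop:haar} applies.

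Just before $U_i\vr_j$ is revealed, $U_i$ is known exactly on the span $H$ of the predecessors of $\vr_j$ in \eqref{eq:list}. If $\vf_j\ne0$, then $U_i\vf_j$ is conditionally uniform on the unit sphere of $(U_iH)^\perp$. Using fresh randomness, draw a chi variable $\chi$ with $m-\dim H$ degrees of freedom and a standard Gaussian vector $\vxi'$ in $U_iH$. Put
\[
\vxi_{i,j}=\chi\,U_i\vf_j+\vxi'
\]
and add it to the past. This reveals nothing about $U_i$ beyond $U_i\vf_j$. The vector $\vxi_{i,j}$ is $N(0,I_m)$ and independent of everything revealed before $U_i\vr_j$, and $\|\sqrt m\,U_i\vf_j-\vxi_{i,j}\|=O_P(1)$. If $\vf_j=0$, let $\vxi_{i,j}$ be a fresh Gaussian vector. The whole family $(\vxi_{i,j})$ is then independent of $\mathcal F_0$.

Apply $U_i$ to \eqref{eq:expand} and use $|\langle\vr_k,\vf_j\rangle|\le\sqrt m$. It follows that each $U_i\vr_k$ is within $O_P(1)$ of the span of $\bar X_i\ws$ and the $\vxi_{i,j}$.

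\paragraph{Step 4: the calls of round $t$.} For a set $S$ of round $t$, let $V$ be the direct sum of these spans over $i\in S$. Its dimension is bounded in terms of $K$. It is conditionally independent of $\bar X_S$ given $(\ws,\bar X_S\ws)$, and $\dist(\bar\vr_S,V)=O_P(1)$. Also $\|\bar\vr_S\|^2=|S|m\ge n$. The call uses fresh randomness, so it fails with probability $\E\fail(\bar X_S,\bar\vr_S)$. By Theorem~\ref{thm:rosi} and \eqref{eq:angle}, for each fixed $D$ this is at most
\[
\Pr[\dist(\bar\vr_S,V)>D]+o(1).
\]
Let $n\to\infty$ and then $D\to\infty$, which is allowed because $\eta_0$ does not depend on $D$. This completes the induction.

\paragraph{Accuracy and prediction.} Take $B=A$. Choosing $T$ large and $\lambda$ close to $\lambda_T$ makes $F(\lambda)$ arbitrarily close to $q^-$, which gives the accuracy claim. Under A3, condition on $\ws$ and on $\hat w$ with $q=\acc(\hat w)>0$. The regression function of $y$ on $\hat w^\top x/\|\hat w\|_\Sigma$ is $u\mapsto\E\gs(\sqrt q\,u+\sqrt{1-q}\,\zeta)$, which is nondecreasing. By orthogonality and the PAV bound,
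\begin{equation}\label{eq:pred}
\cE(\hat h)=R(\acc(\hat w))+O_P(n^{-2/3}).
\end{equation}
If $g_k$ are the orthonormal Hermite coefficients of $\gs$, then
\begin{equation}\label{eq:R}
R(q)=\sum_{k\ge1}g_k^2(1-q^k)\le(1-q)\sum_{k\ge1}kg_k^2=(1-q)\,\E\gs'^2 .
\end{equation}
In particular $R$ is continuous and nonincreasing, and Theorem~\ref{thm:irosi} follows. \qed

\begin{proof}[Proof of Corollary~\ref{cor:fast}]
If $\|w-b\ws\|_\Sigma^2\le\sigma^2e_n<b^2$, then $1-\acc(w)\le\sigma^2e_n/b^2$. So for every $\lambda>0$, $A$ solves the task $1-\acc\le e_n/\lambda$ at level $\lambda$. In particular $F\equiv1$ is an accuracy curve, and $\lambda_1=\cI$. Put $\lambda=\E\gs'^2/((1+\epsilon)\sigma_\star^2)$. This is positive because $\E\gs'=\theta>0$, and it is less than $\cI$ by Lemma~\ref{lem:snr}(c). Theorem~\ref{thm:irosi} gives $1-\acc(\hat w)\le e_n/\lambda$ with probability tending to one. Now apply \eqref{eq:pred} and \eqref{eq:R}.
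\end{proof}

\section{Proof of Theorem~\ref{thm:conv}}

The estimators know $\Sigma$, so we whiten the features and assume $\Sigma=I$. For a data set $\cD$ write
\[
\mu=\E[\ws\mid\cD],\qquad q=\|\mu\|^2,\qquad\Delta=\ws-\mu,\qquad\Gamma=\E[\Delta\Delta^\top\mid\cD],\qquad\gamma=\|\Gamma\|_F .
\]
Note that $\gamma\le\tr\Gamma=1-q$. A \emph{modulus} is a bounded nondecreasing function $\omega\ge0$ with $\omega(0+)=0$ that does not depend on $n$, $d$ or $\pi$.

Let $H(q)$ be the conditional entropy, relative to $\nu$, of $y$ given $u_q$. The linear channel with SNR $\lambda$ satisfies A4, and its entropy function is $H_\lambda(q)=\frac12\log\big(2\pi e(1+\lambda(1-q))\big)$.

\begin{lemma}\label{lem:post}
\emph{(a)} Adding to $\cD$ one linear sample of SNR $\lambda$ increases $\E q$ by at least $\lambda\,\E\gamma^2/(1+3\lambda)$.

\emph{(b)} Let $\hat w$ be any estimator based on $\cD$, and let $q'$ correspond to a data set containing $\cD$. Then each of $\E(\acc(\hat w)-q)_+$, $\E|\acc(\mu)-q|$ and $\E(q-q')_+$ is at most $2\E\sqrt\gamma$.

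\emph{(c)} Let $\langle\cdot\rangle$ denote averaging of $w$ over the posterior, and let $x\sim N(0,I)$ be fresh. For each $f\in L^2(N(0,1))$ there is a modulus $\omega_f$ with
\[
\E_x\big|\langle f(w^\top x)\rangle-\E_\zeta f(\mu^\top x+\sqrt{1-q}\,\zeta)\big|^2\le\omega_f(\gamma).
\]

\emph{(d)} For a new sample $(x,y)$ from a channel satisfying A4, let $\ell=-\log\langle P(y\mid w^\top x)\rangle$. There are a constant $C$ and a modulus $\omega$ with $\E[\ell^2\mid\cD]\le C$ and $|\E[\ell\mid\cD]-H(q)|\le\omega(\gamma)$. The function $H$ is continuous on $[0,1]$, and on $(0,1)$
\begin{equation}\label{eq:Hprime}
-H'(q)=\frac{\snr(q)}{2\big(1+(1-q)\snr(q)\big)} .
\end{equation}
\end{lemma}

\begin{proof}
All expectations in this proof are conditional on $\cD$.

(a) Let $(x,y)$ be the new sample and $\mu'$ the new posterior mean. The vector $Z=(y-\sqrt\lambda\,\mu^\top x)\Gamma x$ is a function of the enlarged data. Hence $\E[(\mu'-\mu)^\top Z]=\E[\Delta^\top Z]=\sqrt\lambda\,\gamma^2$. Also
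\[
\E\|Z\|^2=\gamma^2+\lambda\big(\tr\Gamma\,\tr\Gamma^2+2\tr\Gamma^3\big)\le(1+3\lambda)\gamma^2 .
\]
By Cauchy--Schwarz, $\E\|\mu'\|^2-q=\E\|\mu'-\mu\|^2\ge\lambda\gamma^2/(1+3\lambda)$.

(b) If $\|v\|\le1$, then $\E|v^\top\Delta|\le\sqrt\gamma$ and $|(v^\top\ws)_+^2-(v^\top\mu)_+^2|\le2|v^\top\Delta|$. Taking $v=\hat w/\|\hat w\|$ and $v=\mu/\|\mu\|$ gives the first two bounds. For the third, $q-q'\le-2\mu^\top(\mu'-\mu)$, and $\mu^\top(\mu'-\mu)$ is a conditional expectation of $\mu^\top\Delta$.

(c) We follow \cite{df}. Let $\Delta'$ be an independent copy of $\Delta$. For $f(z)=e^{itz}$, the left side equals
\[
\E e^{-t^2\|\Delta-\Delta'\|^2/2}-2e^{-t^2(1-q)/2}\,\E e^{-t^2\|\Delta\|^2/2}+e^{-t^2(1-q)} .
\]
We have $\|\Delta\|^2=1-q-2\mu^\top\Delta$, $\E|\mu^\top\Delta|\le\sqrt\gamma$ and $\E|\Delta^\top\Delta'|\le\gamma$. So the expression is at most $5t^2\sqrt\gamma$. By Jensen's inequality, both operators compared in (c) are contractions from $L^2(N(0,1))$ to $L^2(N(0,I))$. The claim follows by approximating $f$ with trigonometric polynomials.

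(d) Put $\hat P=\langle P(y\mid w^\top x)\rangle$, so that $\E_x\hat P=\bar P(y)$ for each fixed $y$. Then
\[
\E\ell=\int\E_x[-\hat P\log\hat P]\,d\nu(y),\qquad\E\ell^2=\int\E_x[\hat P\log^2\hat P]\,d\nu(y).
\]
On $[0,1]$, both $-s\log s$ and $s\log^2s$ are at most $C\sqrt s$. By Jensen's inequality, both integrands are at most $C\bar P(y)^{1/2}$, which is integrable. The entropy $H(q)$ is the first integral with $\hat P$ replaced by $\E_\zeta P(y\mid\mu^\top x+\sqrt{1-q}\,\zeta)$, and it has the same dominating function. Along any sequence of posteriors with $\gamma\to0$, the difference of the integrands tends to zero for each $y$, by (c) and uniform continuity of $s\log s$. Dominated convergence gives the modulus $\omega$. Continuity of $H$ follows in the same way from the $L^2$-continuity of the Ornstein--Uhlenbeck semigroup.

Finally, $y$ and $u_q$ are independent given $z$. Writing $\mathrm{MI}$ for mutual information, this gives
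\[
H(0)-H(q)=\mathrm{MI}(z;u_q)-\mathrm{MI}(z;u_q\mid y).
\]
In Gaussian noise, the derivative of mutual information in the SNR, here $q/(1-q)$, is half the minimum mean square error \cite{gsv}. Hence $-H'(q)=(1-q-M(q))/(2(1-q)^2)$, which is \eqref{eq:Hprime}.
\end{proof}

A \emph{$\lambda$-mixture of size $N$} is a data set made of nonrandom numbers of SIM samples and of linear samples with SNR $\lambda$, at most $N$ in total, all with the same $\ws$.

\begin{lemma}\label{lem:exchange}
Fix $Q\in[0,1]$, a finite $\lambda\ge\snr(Q)$, and $\epsilon'>0$. Let $m=\lceil\epsilon'n\rceil$ and $3m\le N\le n$. If $Q$ is a ceiling for every sequence of $\lambda$-mixtures of size $N$, then $\bar F(\lambda)$ is a ceiling for every sequence of $\lambda$-mixtures of size $N-3m$.
\end{lemma}

\begin{proof}
Take two streams of samples. The first has $m$ linear samples followed by SIM samples, and the second has only linear samples. Let $\cD_{i,j}$ consist of the first $i$ samples of the first stream and the first $j$ of the second, with posterior quantities $q_{i,j}$ and $\gamma_{i,j}$. Let $H^{(i)}\in\{H_\lambda,H\}$ be the entropy function of sample $i+1$ of the first stream.

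\emph{Error terms.} By Lemma~\ref{lem:post}(a), $\sum_j\E\gamma_{i,j}^2\le3+1/\lambda$ for each $i$. Markov's inequality then gives, for every modulus $\omega$,
\begin{equation}\label{eq:err1}
\sum_{i+j\le N}\E\,\omega(\gamma_{i,j})=o(n^2).
\end{equation}
By \eqref{eq:Hprime} and $\snr(Q)\le\lambda$, we have $H^{(i)}(q)-H^{(i)}(q')\le H_\lambda(q)-H_\lambda(q')$ whenever $q\le q'\le Q$. By uniform continuity, there is a modulus $\omega'$ such that
\begin{equation}\label{eq:compare}
H^{(i)}(q_{i,j})-H^{(i)}(q_{i,j+m})\le H_\lambda(q_{i,j})-H_\lambda(q_{i,j+m})+\varepsilon_{i,j},
\end{equation}
where $\varepsilon_{i,j}=\omega'\big((q_{i,j}-q_{i,j+m})_++(q_{i,j+m}-Q)_+\big)$. The ceiling $Q$ holds along every sequence of mixtures, and hence uniformly over them. Together with Lemma~\ref{lem:post}(b) and \eqref{eq:err1}, this gives
\begin{equation}\label{eq:err2}
\sum_{i+j+m\le N}\E\,\varepsilon_{i,j}=o(n^2).
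\end{equation}

\emph{Going around a square.} Let $k,l\ge0$ with $k+l=N-2m-1$. Consider the negative log marginal likelihood of the labels in $\cD_{i,j}$ given the features. Its increment from one more sample is the variable $\ell$ of Lemma~\ref{lem:post}(d). Its total increment from $(k,l)$ to $(k+m,l+m)$ is the same along both routes around the square. Replacing each $\ell$ by the corresponding entropy, we obtain
\begin{equation}\label{eq:loop}
\sum_{j=l}^{l+m-1}\big[H_\lambda(q_{k,j})-H_\lambda(q_{k+m,j})\big]
=\sum_{i=k}^{k+m-1}\big[H^{(i)}(q_{i,l})-H^{(i)}(q_{i,l+m})\big]+Z_{k,l}.
\end{equation}
Along each side, the centered increments are martingale differences with bounded second moments. So $\E|Z_{k,l}|\le C\sqrt m+\sum\E\,\omega(\gamma_{i,j})$, where the sum runs over the four sides. As $(k,l)$ moves along the antidiagonal, each lattice point lies on each of the four sides at most once. By \eqref{eq:err1}, $\sum_{k+l=N-2m-1}\E|Z_{k,l}|=o(n^2)$.

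Define the window average
\[
W(k,l)=\frac1{m^2}\sum_{i=k}^{k+m-1}\sum_{j=l}^{l+m-1}H_\lambda(q_{i,j}).
\]
The left side of \eqref{eq:loop} is $m^2[W(k,l)-W(k+1,l)]$. By \eqref{eq:compare}, the sum on the right is at most $m^2[W(k,l)-W(k,l+1)]+\sum_{i=k}^{k+m-1}\varepsilon_{i,l}$. Using \eqref{eq:err2} and $m\ge\epsilon'n$, we conclude that
\begin{equation}\label{eq:transport}
\sum_{k+l=N-2m-1}\E\big(W(k,l+1)-W(k+1,l)\big)_+\to0 .
\end{equation}

\emph{Conclusion.} The window at $(0,N-2m)$ involves only linear samples, at most $n$ of them. The function $H_\lambda$ is decreasing and Lipschitz. So the ceiling $\bar F(\lambda)$, Lemma~\ref{lem:post}(b) and \eqref{eq:err1} give $\E\big(H_\lambda(\bar F(\lambda))-W(0,N-2m)\big)_+\to0$. Telescoping with \eqref{eq:transport},
\[
\max_{k+l=N-2m}\E\big(H_\lambda(\bar F(\lambda))-W(k,l)\big)_+\to0 .
\]
A mixture of size $N-3m$ with $k'$ SIM samples can be realized inside $\cD_{k,l}$, where $k=k'+m$ and $l=N-2m-k$. An estimator $\hat w$ based on it is thus based on every $\cD_{i,j}$ in the window at $(k,l)$. Lemma~\ref{lem:post}(b) and \eqref{eq:err1} give $\E\big(W(k,l)-H_\lambda(\acc(\hat w))\big)_+\to0$. Since $-H_\lambda'\ge\lambda/(2+2\lambda)$, the last two limits imply $\E(\acc(\hat w)-\bar F(\lambda))_+\to0$.
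\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $Q_0=1$ and $Q_{t+1}=\bar F(\snr(Q_t))$. By monotonicity and right-continuity, $Q_t$ decreases to $q^+$. All the values $\snr(Q_t)$ lie in $[\lambda_0,\cI]\subset(0,\infty)$. Fix $T$ and let $m=\lceil\epsilon n/(4T)\rceil$.

We claim that, for $t\le T$, $Q_t$ is a ceiling for all $\snr(Q_t)$-mixtures of size $n-3tm$. This is trivial for $t=0$. Given the claim for $t$, Lemma~\ref{lem:exchange} shows that $Q_{t+1}$ is a ceiling for $\snr(Q_t)$-mixtures of size $n-3(t+1)m$. Linear samples of the smaller SNR $\snr(Q_{t+1})$ can be simulated from these by adding noise and rescaling. This proves the claim for $t+1$.

For large $n$ we have $(1-\epsilon)n+\sqrt n\le n-3Tm$. So $Q_T$ is a ceiling for $(1-\epsilon)n$ SIM samples, and letting $T\to\infty$ shows that $q^+$ is one too.

For prediction, add at most $\sqrt n$ linear samples of SNR $\snr(Q_T)$. By Lemma~\ref{lem:post}(a), their number can be chosen so that $\E\gamma^2\to0$. The best predictor from the enlarged data is $x\mapsto\langle\gs(w^\top x)\rangle$. By Lemma~\ref{lem:post}(c), its expected excess risk is
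\[
\E\gs^2-\E\langle\gs(w^\top x)\rangle^2=\E R(q)+o(1).
\]
The enlarged data still have ceiling $Q_T$, so $\E(q-Q_T)_+\to0$ by Lemma~\ref{lem:post}(b). Since $R$ is continuous and nonincreasing, every predictor has $\liminf_n\E\,\cE(\hat h)\ge R(Q_T)$. Let $T\to\infty$.
\end{proof}

\end{document}
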